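# Storage capacity of attractor networks with complex synapses: a threshold set by the strongest memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synapses with hidden states are designed to learn quickly and forget slowly. They are usually judged by how long the signal-to-noise ratio of a memory stays above a constant, and their storage capacity in an attractor network has remained open. We study fully connected networks of $N$ neurons storing unbiased patterns at zero temperature, when the largest signal-to-noise ratio $\Lambda$ grows as a power of $N$. In two settings we prove that a memory with signal-to-noise ratio $s$ is retrieved if $s^2\ge(2+\epsilon)\log\Lambda$ and lost if $s^2\le(2-\epsilon)\log\Lambda$. The first is asynchronous dynamics with linear filter synapses whose variance is not concentrated on the strongest memories. The second is parallel dynamics with monotone binary synapses that learn quickly and satisfy a weak correlation condition, which we verify for the cascade model. For the inverse square root kernel of Benna and Fusi, the capacity is asymptotically $N/(4\log^2\Lambda)$, a logarithmic factor below the signal-to-noise estimate. We also obtain the capacity of a binarized version of this kernel. None of the networks covered has a capacity proportional to $N$, even when a fixed fraction of errors is tolerated.

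## 1 Introduction

In an attractor network, a memory is a pattern of activity that the recurrent dynamics can sustain [1]. Binary synapses support this almost as well as continuous ones, if the weights are clipped after all patterns have been learned. Sompolinsky found this for unbiased patterns [2], and Feng and Brunel extended the calculation to arbitrary coding levels [3]. A two-state synapse that must learn online does much worse [4]. The standard remedy is to add hidden states with many time scales, so that a new memory starts strong and then decays slowly [5, 6, 7].

These complex synapses have mostly been evaluated by a signal-to-noise analysis, in which a memory counts as stored while its signal-to-noise ratio exceeds a constant. Feng and Brunel close their paper by noting that the capacity of attractor networks built from such synapses is unknown [3]. Benna and Fusi simulated one such network [7], but we know of no calculation of its retrieval threshold.

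In this paper we find the threshold for a class of models that includes the cascade synapse and the Benna–Fusi kernel, for unbiased patterns at zero temperature. It depends on the strength of the strongest memory. An old memory leaves a few neurons near their firing threshold. The strong memories amplify the response of these neurons, and can take over the network even when all but a vanishing fraction of the neurons start with the correct input.

The mechanism has precedents in mean-field theory. Unequally weighted patterns were treated in [8, 9] and bounded synapses in [10]. The closest work is that of Pereira-Obilinovic, Aljadeff and Brunel [11], who studied the instability of old memories towards recent ones in rate networks with exponential forgetting. Rigorous results for equally weighted patterns include the threshold for error-free storage [12], lower bounds when errors are allowed [13, 14], and recently the equilibrium free energy [15, 16]. Our proof of retrieval follows the method of [13, 14]. The main contribution is the matching converse, which follows the actual dynamics and shows that it leaves the memory.

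## 2 Results

### 2.1 The network and its synapses

There are $N$ neurons $\sigma_i=\pm1$ and $p$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, indexed by age. The local fields are

$$h=J\sigma,\qquad J=W/\sqrt N, \tag{1}$$

where $W$ is symmetric with zero diagonal. An updated neuron takes the sign of its field, and keeps its state if the field is zero. In *parallel* dynamics all neurons are updated together. In *asynchronous* dynamics they are updated one at a time, in sweeps whose order is independent of the network.

Synapse $ij$ receives the events $e^\mu=\xi_i^\mu\xi_j^\mu$. Given the patterns, the weights $W_{ij}$, $i<j$, are independent, and the law of each depends only on its own event sequence. The synapse model may depend on $N$. For a single weight $W$ we assume $\mathbb EW=0$ and $\mathbb EW^2=1$, and set

$$G(e)=\mathbb E[W\mid e]=\sum_S g_S\prod_{\mu\in S}e^\mu,\qquad s_\mu=\sqrt N\,g_{\{\mu\}}. \tag{2}$$

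The sequence $s_\mu$ is the *memory curve*. It is the signal-to-noise ratio of the input to one neuron in pattern $\mu$. Throughout we assume

$$\Lambda:=\max_\mu s_\mu=N^{\gamma+o(1)},\qquad 0<\gamma\le\tfrac12 . \tag{3}$$

We call the synapse *fast* if $\gamma=1/2$, the largest possible value.

A *monotone binary synapse* has $W=\pm1$ and $G$ nondecreasing in each event. Its hidden states are otherwise arbitrary. A *filter synapse* keeps a trace

$$u=\sum_\mu a_\mu e^\mu,\qquad a_\mu\ge0,\quad \sum_\mu a_\mu^2=1,\quad a_*:=\max_\mu a_\mu . \tag{4}$$

It is *graded* if $W=u$. It is *clipped* if $W=\operatorname{sign}(u+\nu\omega)$, where $\omega$ is standard Gaussian and $\nu>0$ is any fixed constant. A clipped filter is a monotone binary synapse.

An *error* is a neuron that disagrees with the target pattern $\xi^t$. A *cue of quality* $m\in(0,1]$ is obtained by flipping each bit of $\xi^t$ independently with probability $(1-m)/2$. We fix $m$ and $\epsilon\in(0,1)$, and write $L=\log N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in the age $t$.

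### 2.2 Retrieval above the threshold

**Theorem 1.** *Consider a filter synapse, or any fast monotone binary synapse. If $s_t^2\ge(2+\epsilon)\log\Lambda$, then w.h.p. the parallel and asynchronous trajectories started at $\xi^t$ never have more than $N\Lambda^{-1-\epsilon/4}$ errors. If $m^2s_t^2\ge(2+\epsilon)\log\Lambda$, the same holds from the first step on for the parallel trajectory started at a cue of quality $m$.*

The proof is in Appendix I.

### 2.3 Loss below the threshold

The threshold has a simple interpretation. Let $\varphi$ be the standard Gaussian density. A small field $y$ along the strongest pattern changes the overlap with that pattern by about $2\varphi(s_t)y$, and the overlap feeds back into the field with gain $\Lambda$. The loop gain $2\varphi(s_t)\Lambda$ crosses one at $s_t^2\approx2\log\Lambda$.

#### 2.3.1 Binary synapses with hidden states

Define

$$R(z)=\mathbb E_e[G(e)G(ez)],\qquad \Gamma^2=N\,\mathbb ER^2=N\sum_Sg_S^4, \tag{5}$$

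where $z$ is uniform and $ez$ is the coordinatewise product. Thus $R(z)$ is the correlation between the incoming weights of two neurons whose histories differ by $z$. Monotonicity gives $|g_S|\le g_{\{\mu\}}$ for $\mu\in S$, so $\Lambda^2/\sqrt N\le\Gamma\le\Lambda$. In particular, $\log\Gamma\sim\log\Lambda$ for every fast monotone binary synapse.

We require these correlations to be weak:

$$\mathbb E\big[R^2(e^{CL|R|}-1)\big]=o(\mathbb ER^2)\quad\text{for every fixed }C>0. \tag{6}$$

Since $|R|\le\mathbb EG^2$, it suffices that $\mathbb EG^2=o(1/L)$.

**Theorem 2.** *Consider a monotone binary synapse satisfying (6), with $\Gamma\ge N^c$ for some fixed $c>0$. Suppose $m^2s_t^2\le(2-\epsilon)\log\Gamma$, and run the parallel dynamics from a cue $\sigma(0)$ of quality $m$. Then*

$$\frac1N\,\xi^t\cdot\sigma(2)\to0\quad\text{in probability.}$$

*Moreover, w.h.p. every state $\sigma(n)$ with $n\ge2$ has at least $N^{1-o(1)}(\Gamma/\Lambda)^2$ errors.*

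If $s_t\to\infty$, the first step is almost perfect, yet half of the neurons are wrong after the second. The proof is in Appendix II.

#### 2.3.2 Graded synapses and asynchronous dynamics

The instability does not require simultaneous updates. Suppose that the strongest patterns carry a vanishing share of the variance:

$$\sum_{\mu:\ a_\mu>a_*/L^3}a_\mu^2\to0,\qquad p\le N^{O(1)} . \tag{7}$$

**Theorem 3.** *Consider a graded filter satisfying (7). If $s_t^2\le(2-\epsilon)\log\Lambda$, then w.h.p. the asynchronous dynamics started at $\xi^t$ ends in a fixed point with at least $(1/4-o(1))N$ errors.*

The proof is in Appendix III.

### 2.4 Storage capacity

We say that memory $t$ is *retrieved* if the trajectory started at $\xi^t$ never has more than $N/10$ errors. Any fixed tolerance in $(0,1/4)$ gives the same results. The capacity $p_c$ is the number of ages that are retrieved with probability at least $1/2$.

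**Corollary 4.** *Assume (3) and one of the following:*

*(a) a graded filter satisfying (7), with asynchronous dynamics;*

*(b) a fast monotone binary synapse satisfying (6), with parallel dynamics;*

*(c) a clipped filter with $a_*^2N^{-o(1)}\le\sum_\mu a_\mu^4=o(L^{-2})$, with parallel dynamics.*

*Then for all large $N$,*

$$\#\{t:s_t^2\ge(2+\epsilon)\log\Lambda\}\ \le\ p_c\ \le\ \#\{t:s_t^2>(2-\epsilon)\log\Lambda\}. \tag{8}$$

*In particular, $p_c\le(1+o(1))N/(2\log\Lambda)$.*

The corollary and the following examples are verified in Appendices IV and V.

**The Benna–Fusi kernel.** The synapse of [7] is designed to approximate a filter with inverse square root decay. Take

$$a_\mu\propto(\tau+\mu)^{-1/2},\qquad 1\le\mu\le N,\qquad 1\le 1+\tau=N^{1-2\gamma+o(1)}, \tag{9}$$

where $\tau$ sets the shortest time scale. The graded filter falls under (a). The clipped filter falls under (c) if $\tau\to\infty$, however slowly. Their capacities are

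$$p_c^{\rm graded}\sim\frac{N}{4\log^2\Lambda},\qquad p_c^{\rm clipped}\sim\frac{2}{\pi(1+\nu^2)}\cdot\frac{N}{4\log^2\Lambda}. \tag{10}$$

A constant signal-to-noise threshold would give order $N/\log N$. For small $\nu$, clipping costs the factor $2/\pi$ that Feng and Brunel found for offline learning in the sparse coding limit [3].

**The cascade model.** The cascade synapse of [5], with ratio $1/2$ and $\ell$ levels, falls under (b) whenever $cL\le\ell\le N^{o(1)}$. Its retrieval threshold under parallel dynamics is therefore $s_t^2\sim\log N$.

**One strong pattern.** Take a graded filter with $a_1=1/L$ and $\alpha N$ further patterns of equal weight. Without the first pattern this is the Hopfield model, which retrieves its memories when $\alpha$ is small [13, 14]. Adding the first pattern changes their signal-to-noise ratios by a factor $1+o(1)$, but (8) gives $p_c=1$.

## 3 Discussion

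For the synapses in Corollary 4, the memory curve determines the capacity of the attractor network, but it must be compared with $\sqrt{2\log\Lambda}$ rather than with a constant. Hidden states can give an isolated synapse both a strong initial trace and a long lifetime. In a recurrent network, the strong initial trace raises the threshold that all older memories must meet.

Several cases remain open. For binary synapses we prove retrieval under both dynamics, but loss only under parallel dynamics. There the error fraction is one half at the second step, while at later times we have only the weaker bound in Theorem 2. The two thresholds in Theorems 1 and 2 do not match when $\Gamma$ is smaller than $\Lambda$ by a power of $N$. Bounded $\Lambda$, which includes the Hopfield model, is outside assumption (3). Finally, we have not treated sparse coding or sparse connectivity, both of which improve storage efficiency in [3].

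## Appendix

Constants $C,c>0$ may change from line to line. We write $x_i=(\xi_i^\mu)_\mu$ for the history of neuron $i$, and put $\xi=\xi^t$ and $s=s_t$. A centered variable $X$ is *$v$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda$. The standard concentration, net and Vapnik–Chervonenkis bounds that we use are in [17, 18].

### I. Proof of Theorem 1

Let $k=\lceil N\Lambda^{-1-\epsilon/4}\rceil$. Let $\mathcal U$ be the set of vectors in $\{0,\pm1\}^N$ with at most $k$ nonzero entries, so that $|\mathcal U|\le(3N)^k$.

**Lemma 5.** *W.h.p., $|u\cdot Jv|\le k$ for all $u,v\in\mathcal U$.*

*Proof.* For a fast binary synapse $k\le\sqrt N$, and the claim is immediate.

For a filter, $G(e)=F(\sum_\mu a_\mu e^\mu)$ with $F$ odd and $F',F''$ bounded. Also $a_*\le C\Lambda/\sqrt N$ (see Appendix IV for the clipped case). For $v\in\mathcal U$, the norm $\|\sum_jv_j\,ax_j\|_2$ has mean at most $\sqrt k$. It is convex and $a_*\sqrt k$-Lipschitz in the pattern bits. Talagrand's inequality and a union bound give, w.h.p.,

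$$\Big\|\sum_jv_j\,ax_j\Big\|_2^2\le CD\quad\text{for all }v\in\mathcal U,\qquad D:=k+a_*^2k^2L\le N^{1-c}. \tag{11}$$

By convexity, (11) extends to coefficients in $[-1,1]$ on the same supports.

Fix $u,v\in\mathcal U$ with disjoint supports. Condition on histories on the support of $v$ that satisfy (11), and let $S(x)=\sum_jv_jF(\langle ax_j,x\rangle)$. Flipping bit $\mu$ of $x$ changes $S$ by at most

$$2\Big|\sum_jv_jF'(\langle ax_j,x\rangle)\,a_\mu x_j^\mu\Big|+Ca_\mu^2k .$$

For every $x$, the squares of these changes sum to at most $CD$. By the logarithmic Sobolev inequality on the cube, the centered variable $S(x_i)$ is $CD$-subgaussian. The readout noise adds at most $k$ to this parameter.

The rows indexed by the support of $u$ are conditionally independent. Hence $u\cdot Jv$ is $kN^{-c}$-subgaussian, and

$$\mathbb P(|u\cdot Jv|>k/4)\le2e^{-kN^c/32}.$$

This survives a union bound over all disjoint pairs. For general $u,v$, use $u\cdot Jv=4\,\mathbb E_I[(u1_I)\cdot J(v1_{I^c})]$, where $I$ is a uniformly random set of neurons. ∎

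Given $x_i$, the terms of $\xi_i(J\xi)_i$ are independent. By Hoeffding's lemma this variable equals $s(1-1/N)$ plus a 1-subgaussian variable. Therefore

$$\mathbb E\big(5-\xi_i(J\xi)_i\big)_+\le\Lambda^{-1-\epsilon/2+o(1)} .$$

By Markov's inequality, w.h.p. these positive parts sum to at most $k$. Every set $I$ of $k$ neurons then satisfies $\sum_{i\in I}\xi_i(J\xi)_i\ge4k$.

If $\sigma$ has exactly $k$ errors, Lemma 5 gives

$$\sigma\cdot J\sigma-\xi\cdot J\xi\le-16k+4k<0 .$$

Asynchronous updates never decrease $\sigma\cdot J\sigma$, so they cannot reach such a state.

If $\sigma$ has at most $k$ errors, then $\sum_{i\in I}\xi_i(J\sigma)_i\ge4k-2k>0$ for every set $I$ of size $k$. A parallel step therefore produces fewer than $k$ errors.

Finally, the aligned field at a cue has mean $ms(1-1/N)$ and 1-subgaussian fluctuations. So w.h.p. the first step from the cue produces fewer than $k$ errors. ∎

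### II. Proof of Theorem 2

**Step 1: separating the target.** Realize the weights as $W_{ij}=\operatorname{sign}(G(x_ix_j)-U_{ij})$, with independent $U_{ij}$ uniform on $[-1,1]$. By monotonicity,

$$W_{ij}=A_{ij}+B_{ij}\xi_i\xi_j,\qquad B_{ij}\in\{0,1\},\quad |A_{ij}|=1-B_{ij}\quad(i\ne j).$$

The matrices $A$ and $B$ have zero diagonal and are jointly independent of $\xi$. The off-diagonal entries in one row of $B$ are independent, with mean $s/\sqrt N$.

Write $\sigma_i(0)=\eta_i\xi_i$. The initial field is $z_j+\theta_j\xi_j$, where

$$z=A\sigma(0)/\sqrt N,\qquad \theta=B\eta/\sqrt N .$$

Since $s\le C\sqrt L$, Bernstein's inequality shows that w.h.p. all row sums of $B$ are at most $C\sqrt{NL}$, and that $|\theta_j-ms|\le N^{-1/5}$ for all $j$.

Put $Q=A^2/N$. For $j\ne k$, given $x_j$ and $x_k$, the entry $(W^2)_{jk}$ is a sum of $N-2$ independent signs with mean $R(x_jx_k)$. Hence w.h.p.

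$$|Q_{jk}-R(x_jx_k)|\le C\sqrt{L/N}\quad\text{for all }j\ne k .$$

For fixed $j$, the variables $R(x_jx_k)^2$ are independent, lie in $[0,1]$, and have mean $\Gamma^2/N$. Chernoff's bound gives, w.h.p. and for all $j$,

$$\sum_{k\ne j}Q_{jk}^2=(1+o(1))\Gamma^2 . \tag{12}$$

Let $r_0=\Gamma/\sqrt N$ and $\rho_{jk}=|Q_{jk}|+r_0$. Condition (6) and the bound $\mathbb E|R|^3\ge r_0^3$ imply $Lr_0\to0$. Also $\rho_{jk}\le\max(2|R(x_jx_k)|,4r_0)$. So (6) and Markov's inequality give, w.h.p. for any fixed $C$,

$$\sum_{j\ne k}\rho_{jk}^2\big(e^{CL\rho_{jk}}-1\big)=o(N\Gamma^2). \tag{13}$$

Condition on $(A,B,\eta)$ satisfying (12), (13), and the bounds on $B$ and $\theta$. Then $\xi$ and $\sigma(0)$ are each still uniform.

**Step 2: linearizing the first update.** Let $\kappa=2\varphi(ms)$. By hypothesis $\kappa\Gamma\ge N^c$, and in particular $\kappa\ge N^{-1/2}$. Define

$$d_j=\sigma_j(1)-\xi_j-\kappa z_j ,$$

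so that $\mathbb Ed_j^2\le9$. We claim that, uniformly in $j\ne k$ and with $\rho=\rho_{jk}$,

$$|\mathbb Ed_jd_k|\le C\kappa^2\rho\,(e^{CL\rho}-1)+o(\kappa^2\rho). \tag{14}$$

If $\rho>1/4$, the right side exceeds 9 once $C\ge8$. So suppose $\rho\le1/4$.

Delete the terms with index $j$ or $k$ from $z_j$ and $z_k$. Classify the remaining indices $l$ by the pair $(A_{jl},A_{kl})$ up to sign. This expresses both fields through at most four independent sums of signs. Tusnády's lemma [19] couples a sum $S_n$ of $n$ independent signs to a standard Gaussian $Z$ so that $|S_n-\sqrt nZ|\le C(1+Z^2)$.

Apply it to the four sums, and normalize the variances of the two fields, which are $1-O(\sqrt{L/N})$. We obtain jointly Gaussian standard variables $Z_j,Z_k$, independent of $(\xi_j,\xi_k)$, whose correlation satisfies $|r|\le2\rho\le1/2$. Outside an event of probability $O(N^{-8})$,

$$|Z_j|,|Z_k|\le C\sqrt L,\qquad |z_j-Z_j|,\ |z_k-Z_k|\le\delta:=CL/\sqrt N .$$

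Let $\tilde d_j=\operatorname{sign}(Z_j+\theta_j\xi_j)-\xi_j-\kappa Z_j$. Outside the exceptional event,

$$|d_j-\tilde d_j|\le2\cdot1\big\{\big||Z_j|-|\theta_j|\big|\le\delta\big\}+\kappa\delta,$$

$$|d_j|,\ |\tilde d_j|\le2\cdot1\{|Z_j|\ge\theta_j-\delta\}+\kappa(|Z_j|+\delta).$$

The right sides have Gaussian means at most $C\kappa\delta$ and $C\kappa$, respectively. In the range considered, the joint density of $(Z_j,Z_k)$ is at most $2e^{CL\rho}$ times the product of its marginals. Thus

$$|\mathbb Ed_jd_k-\mathbb E\tilde d_j\tilde d_k|\le C\kappa^2\delta e^{CL\rho}+O(N^{-3}).$$

This is within the bound (14), because $\delta=o(\rho)$.

Averaging $\tilde d_j$ over $\xi_j$ gives $\operatorname{sign}(Z_j)1\{|Z_j|>|\theta_j|\}-\kappa Z_j$. The inner product of this function with the Hermite polynomial $H_n$ is zero for even $n$. It is $2\varphi(\theta_j)-\kappa=o(\kappa)$ for $n=1$, and $2\varphi(\theta_j)H_{n-1}(\theta_j)$ for odd $n\ge3$. Mehler's formula gives

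$$\sum_{n\ge1}H_n(\theta_j)^2\frac{|r|^n}{n!}=\frac{e^{\theta_j^2|r|/(1+|r|)}}{\sqrt{1-r^2}}-1\le e^{CL\rho}-1 .$$

The Hermite expansion of $\mathbb E\tilde d_j\tilde d_k$ and Cauchy–Schwarz now prove (14).

**Step 3: the second update.** By (12)–(14),

$$\mathbb E\|Ad/\sqrt N\|_2^2=\sum_{j,k}Q_{jk}\,\mathbb Ed_jd_k=o(N\kappa^2\Gamma^2),$$

where the diagonal terms contribute at most $9N$. The field after one step is

$$J\sigma(1)=\frac{A\xi}{\sqrt N}+\kappa Q\sigma(0)+\frac{Ad}{\sqrt N}+O(\sqrt L),$$

with the last term, due to $B$, bounded coordinatewise. Put $w_i=\Gamma^{-1}\sum_{k\ne i}Q_{ik}\sigma_k(0)$. Then

$$\frac1N\,\mathbb E\Big\|\frac{J\sigma(1)}{\kappa\Gamma}-w\Big\|_2^2\to0 .$$

The coefficients of $w_i$ are at most $1/\Gamma$. By (12) and the Berry–Esseen theorem, $w_i$ is asymptotically standard Gaussian, uniformly in $i$. Hence w.h.p. $\sigma_i(2)=\operatorname{sign}w_i$ for all but $o(N)$ neurons.

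For $i\ne j$, delete term $j$ from $w_i$ and term $i$ from $w_j$. This changes their signs with probability $o(1)$, and leaves them independent of $(\xi_i,\xi_j)$. So $\mathbb E[\xi_i\xi_j\operatorname{sign}w_i\operatorname{sign}w_j]=o(1)$. Chebyshev's inequality proves the first assertion.

**Step 4: later times.** We use the usual Lyapunov function of parallel dynamics. By symmetry of $J$,

$$\|J\sigma(n+1)\|_1\ge\sigma(n)\cdot J\sigma(n+1)=\|J\sigma(n)\|_1 .$$

W.h.p. $\|z\|_\infty\le2\sqrt L$, and then

$$z\cdot J\sigma(2)=\Gamma\,\sigma(2)\cdot w+O(NL).$$

Step 3 gives $\sigma(2)\cdot w=\|w\|_1-o(N)$ in probability. For fixed $b>0$, at least half of the $|w_i|$ exceed $b$ with probability at least $1-Cb-o(1)$. It follows that w.h.p. $\|J\sigma(n)\|_1\ge N\Gamma/L^2$ for all $n\ge2$.

Now remove the conditioning. A state with $k$ errors satisfies

$$\|J\sigma\|_1\le\|J\xi\|_1+2\|J\|\sqrt{Nk},$$

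and $\|J\xi\|_1\le NL$ w.h.p. It therefore suffices to show that $\mathbb E\|J\|\le C\Lambda$.

We use Rudelson's inequality [20]. For at most $N$ independent copies $X_i$ of a random vector $X$ of norm at most $b$, in any dimension, it gives

$$\mathbb E\Big\|\sum_iX_iX_i^{\top}\Big\|\le C\big(N\|\mathbb EXX^{\top}\|+b^2L\big).$$

Apply it first to the functions $G(\cdot\,x_j)$. They have $L^2$ norm at most one, and their second moment operator has eigenvalues $g_S^2\le\Lambda^2/N$. So their Gram matrix $(R(x_jx_k))$ has expected norm $O(\Lambda^2)$.

Next consider a block $W_{I,I^c}$, given the histories in $I^c$. Its rows are independent, and their second moment matrix is at most the identity plus this Gram matrix. A second application gives $\mathbb E\|W_{I,I^c}\|^2\le CN\Lambda^2$. Averaging over $I$ as in Lemma 5 completes the proof. ∎

### III. Proof of Theorem 3

Multiply $\sigma_i$ and all $\xi_i^\mu$ by $\xi_i^t$. The target becomes the all-ones vector, and the other patterns remain independent and uniform. Label the strongest pattern 1, and label the neurons in the order of the first sweep. Pattern indices $\mu$ below exclude $t$.

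**Step 1: an exact description of the first sweep.** After $n$ updates, let

$$M_\mu(n)=\xi^\mu\cdot\sigma(n),\qquad y_\mu=\frac{a_\mu M_\mu}{\sqrt N},\qquad V=\sum_\mu y_\mu^2 .$$

Let $\mathcal F_n$ be generated by $x_1,\dots,x_n$ and the column sums $M_\mu(0)$. The field of a newly visited neuron depends only on its own history and the current overlaps. So $\sigma(n)$ is $\mathcal F_n$-measurable.

Given $\mathcal F_n$, the bits $\zeta_\mu=\xi_{n+1}^\mu$ are independent, with means $b_\mu=(N-n)^{-1}\sum_{i>n}\xi_i^\mu$. The field of neuron $n+1$ is exactly

$$h=\theta+\sum_\mu y_\mu(\zeta_\mu-b_\mu),\qquad \theta=\frac{\sigma(n)\cdot J1_{\{i>n\}}}{N-n}, \tag{15}$$

and $\theta$ is $\mathcal F_n$-measurable. W.h.p., for all $\mu$ and all $n\le N/2$,

$$|b_\mu|\le C\sqrt{L/N},\qquad|\theta|\le s+2L^{1/4},\qquad|M_1(0)|\ge\sqrt N/L . \tag{16}$$

The first and third bounds are binomial estimates. For the second, each coordinate of $J1_{\{i>n\}}$ is a signal of size at most $s(N-n)/N$ plus a noise term. By Doob's inequality, the maximum over $n$ of the absolute noise has mean at most 2. Markov's inequality bounds the sum of these maxima by $NL^{1/4}$ w.h.p.

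Let $Z_\mu=M_\mu(0)/\sqrt N$. Since $a_*\to0$, the law of large numbers applies to $\sum_\mu a_\mu^2\min(Z_\mu^2,C)$ for each fixed $C$. Consequently, w.h.p., every set of patterns with $\sum a_\mu^2=1-o(1)$ also has $\sum a_\mu^2Z_\mu^2\ge1-o(1)$.

**Step 2: overlaps cannot decrease much.** Define the probability that bit $\mu$ decides the next update,

$$P_\mu(n)=\mathbb P\big(|h-y_\mu\zeta_\mu|<|y_\mu|\ \big|\ \mathcal F_n\big).$$

The increment of $M_\mu$ is $-2\zeta_\mu1\{h<0\}$. Conditioning on the other bits shows that its conditional mean, multiplied by $\operatorname{sign}M_\mu$, is at least $P_\mu-2|b_\mu|$.

Now use $|M+\Delta|\ge|M|+\Delta\operatorname{sign}M$, Azuma's inequality and a union bound. W.h.p., for all $\mu$ and all $l\le n\le N/2$,

$$|M_\mu(n)|\ge|M_\mu(l)|+\sum_{l\le j<n}P_\mu(j)-C\sqrt{nL}. \tag{17}$$

We work on the events of Steps 1 and 2 from now on.

**Step 3: the variance becomes large.** Fix a large $K$, and put

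$$n_0=\lfloor N\Lambda^{-\epsilon/8}\rfloor,\qquad n_1=\lfloor N\Lambda^{-\epsilon/16}\rfloor,\qquad s_*^2=(2-\epsilon/2)\log\Lambda .$$

We show that $V>K^2L$ at some time $n\le n_1$. Suppose not. Up to time $n_1$ the error in (17) is at most $N^{1/2-c}$, so $|y_1|\ge a_*/(2L)$ throughout.

At a given time, let

$$\mathcal A=\{\mu:|y_\mu|\le a_*/L^2\},\qquad Y=\sum_{\mu\in\mathcal A}y_\mu(\zeta_\mu-b_\mu).$$

A pattern outside $\mathcal A$ has $a_\mu>a_*/L^3$ or $|y_\mu|>La_\mu$. By (7) and $V\le K^2L$, these patterns have $\sum a_\mu^2=o(1)$. By (17) and the end of Step 1, the conditional variance $v$ of $Y$ lies in $[1-o(1),K^2L]$.

For $\mu\notin\mathcal A$, write $h-y_\mu\zeta_\mu=X+Y$, with $X$ and $Y$ conditionally independent. Let $r$ be the maximum of $s_*$ and all the $|y_{\mu'}|$. We claim that

$$\mathbb P(|X|\le r+\tfrac14\mid\mathcal F_n)\ge c_K>0. \tag{18}$$

The mean of $X$ has absolute value at most $s_*$, by (16). Couple its bits to unbiased signs. This changes its centered part by a variable of variance $O(V\max|b_{\mu'}|)=o(1)$.

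Put each weight larger than $r/2$ in absolute value in its own group. Pack the others into groups of variance between $r^2/4$ and $r^2/2$, the last possibly smaller. There are $O_K(1)$ groups. Each group sum is symmetric and lies in $[-r,r]$ with probability at least $1/2$.

Starting from the mean, add the groups one at a time. With probability at least $1/4$ at each stage, the new sum lies in $[-r,r]$ and opposes the running total. The total then stays in $[-r,r]$, which proves (18).

*Before any weight exceeds $s_*$.* Here $r=s_*$. Let $w=\min(|y_1|,1)$, so that the terms of $Y$ are bounded by $4w/L$. For $|x|\le s_*+1$, tilt the law of $Y$ by $e^{\lambda Y}$ to make its mean $-x$.

For $|\lambda|\le C\sqrt L$, tilting changes the variance of each term by a factor $1+o(1)$. Hence $\lambda=-(1+o(1))x/v$. Under the tilted law, Berry–Esseen gives probability at least $cw/\sqrt v$ to the event $|Y+x|<w$. Undoing the tilt,

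$$\mathbb P(|Y+x|<w\mid\mathcal F_n)\ge\frac{cw}{\sqrt v}\,e^{-(1+o(1))s_*^2/2}.$$

Together with (18) and $w\ge|y_1|/s_*$, this yields

$$P_1\ge|y_1|\,\Lambda^{-1+\epsilon/5}=\Lambda^{\epsilon/5}|M_1|/N .$$

By (17), $|M_1(n)|\ge\frac12(1+\Lambda^{\epsilon/5}/N)^n$ while this phase lasts. Since $|M_1|\le N$, some $|y_\mu|$ exceeds $s_*$ by time $n_0$.

*After a weight has exceeded $s_*$.* Call $\mu$ *large* from the first time $T_\mu$ at which $|y_\mu|>s_*$. By (17), a large pattern keeps $|y_\mu|\ge s_*-o(1)$ up to time $n_1$. So only $O_K(1)$ patterns become large.

At each step, select the large pattern with the greatest $|y_\mu|$. It satisfies $|y_\mu|\ge r-o(1)$. By Berry–Esseen, $Y$ lies in each of the intervals $[1,s_*/2]$ and $[-s_*/2,-1]$ with probability at least $c_K$. Choosing the interval that opposes $X$, and using (18), gives $P_\mu\ge c_K$ for the selected pattern.

Each update changes $M_\mu$ by at most 2, and initially $|y_\mu|\le Ca_*\sqrt L=o(s_*)$. Hence $T_\mu\ge s_*\sqrt N/(4a_\mu)$. On the other hand,

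$$|M_\mu(n_1)|\le K\sqrt{NL}/a_\mu\le C_KT_\mu .$$

By (17), pattern $\mu$ is therefore selected at most $C_KT_\mu$ times.

List the times $T_\mu$ in increasing order, followed by $n_1$. Every step after the first of these times selects a pattern that is already large. So each entry of the list is at most a constant, depending on $K$, times the preceding one. The list has bounded length, which gives $n_1\le C_Kn_0$. This is a contradiction.

**Step 4: the energy falls.** By (17) and the triangle inequality, $\sqrt V\ge(K-C)\sqrt L$ for $n_1\le n\le N/2$, with $C$ independent of $K$.

The centered sum in (15) has variance $(1-o(1))V$ and fourth moment at most $CV^2$. Its negative part therefore has mean at least $c\sqrt V$. By the Paley–Zygmund inequality, the sum is below $-c\sqrt V$ with probability at least $c$.

For large $K$, each of these updates thus has $h<-cK\sqrt L$ with conditional probability at least $c$. Each flip increases $\sigma\cdot J\sigma$ by $4|h|$, and initially $|\sigma\cdot J\sigma|\le CN\sqrt L$ by (16). Azuma's inequality shows that w.h.p., at time $N/2$ and at all later times,

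$$\sigma\cdot J\sigma\ge cKN\sqrt L . \tag{19}$$

**Step 5: fixed points satisfying (19) are far from the target.** Let $\mathcal S=\{\mu:s_\mu>2\sqrt L\}$, so that $|\mathcal S|\le N/(4L)$. The part of $J$ due to the remaining patterns, including the target, has norm at most $C\sqrt L$ w.h.p. This follows from Bernstein's inequality on a net of the unit sphere. The diagonal removed from the contribution of $\mathcal S$ is at most 1. So for every state,

$$J\sigma=\sum_{\mu\in\mathcal S}y_\mu\xi^\mu+E,\qquad\|E\|_2\le C\sqrt{NL}.$$

The matrix of patterns in $\mathcal S$ has norm at most $C\sqrt N$ w.h.p. For large $K$, (19) therefore forces $y_0:=(\sum_{\mathcal S}y_\mu^2)^{1/2}\ge cK\sqrt L$.

There is an absolute $c_0>0$ such that every weighted sum of unbiased signs with unit variance lies in $[-c_0,c_0]$ with probability at most $1/2$. If some weight exceeds $c_0$, condition on the other signs. Otherwise use Berry–Esseen. By symmetry, the sum is below $-c_0$ with probability at least $1/4$.

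Half-spaces in $\mathbb R^{\mathcal S}$ have Vapnik–Chervonenkis dimension $o(N)$. So w.h.p., simultaneously for all nonzero $y$, at least $(1/4-o(1))N$ neurons satisfy $\sum_{\mathcal S}y_\mu\xi_i^\mu<-c_0y_0$. At most $CN/K^2$ of them have $|E_i|\ge c_0y_0$. The rest have negative fields, so they are errors at a fixed point.

The dynamics reaches a fixed point because every flip strictly increases $\sigma\cdot J\sigma$. Since $K$ was arbitrary, the theorem follows. ∎

### IV. Clipped filters and the capacity formulas

For a clipped filter,

$$g_{\{\mu\}}=\mathbb P\big(|u-a_\mu e^\mu+\nu\omega|<a_\mu\big).$$

This is at least $c(\nu)a_\mu$, since $|u-a_\mu e^\mu|\le2$ with probability at least $3/4$. If $a_*\to0$, the density of $u-a_\mu e^\mu+\nu\omega$ converges uniformly to the Gaussian density of variance $1+\nu^2$. Uniformly in $\mu$,

$$g_{\{\mu\}}^2=(1+o(1))\frac{2a_\mu^2}{\pi(1+\nu^2)} . \tag{20}$$

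Flipping $z^\mu$ changes $R(z)$ by at most $2\sum_{S\ni\mu}g_S^2\le Ca_\mu^2$. So $R$ is $Cv$-subgaussian with $v=\sum_\mu a_\mu^4$, while $\mathbb ER^2\ge\sum_\mu g_{\{\mu\}}^4\ge cv$. If $L^2v\to0$, the left side of (6) is $O(Lv^{3/2})=o(\mathbb ER^2)$. If also $v\ge a_*^2N^{-o(1)}$, then $\Gamma=\Lambda N^{-o(1)}$.

Equation (8) now follows from Theorems 1–3 in all three cases. The last assertion of Corollary 4 follows from Bessel's inequality, $\sum_\mu s_\mu^2\le N$.

For the kernel (9),

$$a_\mu^2=\frac1{H(\tau+\mu)},\qquad H=\sum_{\mu\le N}\frac1{\tau+\mu}\sim2\gamma L\sim2\log\Lambda .$$

The sum in (7) is $O(\log L/L)$. Also $v\asymp1/((1+\tau)L^2)$, so (c) holds when $\tau\to\infty$. Substituting in (8), and using (20) for the clipped filter, gives (10).

### V. The cascade synapse

The states are pairs $(w,k)$, with weight $w=\pm1$ and level $1\le k\le\ell$. At each event the synapse responds with probability $q_k=2^{1-k}$, except that $q_\ell=q_{\ell-1}$. If it responds, it moves to $(w,\min(k+1,\ell))$ when the event equals $w$, and resets to $(-w,1)$ otherwise.

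Write the transition matrices as $\mathsf T^e=\mathsf T+e\Delta$. The uniform law $\mathsf p$ is stationary for $\mathsf T$. We start the synapse in this law, so that

$$G(e)=\mathsf p\,\mathsf T^{e^p}\cdots\mathsf T^{e^1}w .$$

Order the states as $(-,\ell)<\dots<(-,1)<(+,1)<\dots<(+,\ell)$. Both matrices $\mathsf T^\pm$ preserve increasing functions, as one checks on adjacent states. Also $\mathsf T^+$ only moves states up and $\mathsf T^-$ only moves them down. Hence $G$ is monotone. Since $g_{\{1\}}=\ell^{-1}\sum_kq_k=2/\ell$, the synapse is fast.

It remains to prove (6). We show that $\mathbb EG^2=O(\ell^{-9/8})$, which suffices when $\ell\ge cL$.

**A coupling estimate.** Run two copies of the chain $\mathsf T$. Use a common uniform variable to decide whether they respond, and a common coin to decide between moving deeper and resetting. The order of their levels is preserved, and both reset when the deeper copy does.

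If the deeper copy starts at level $k$, the time until its first reset has $3/4$-moment at most

$$\sum_{j\ge0}2^{-j}2^{3(k+j)/4}\le C2^{3k/4}.$$

If the signs then differ, give both copies the same event $e$. They move to $(e,2)$ and $(e,1)$, and we repeat the procedure. Each repetition merges them with probability at least $1/4$.

By subadditivity of $x^{3/4}$, the total coupling time has $3/4$-moment at most $C2^{3k/4}$. The row of $\Delta$ at a state $x$ of level $k$ is $q_k/2$ times a difference of two point masses at levels at most $k+1$. Markov's inequality therefore gives

$$\|\delta_x\Delta\mathsf T^n\|_1\le C\,2^{-k/4}(1+n)^{-3/4}. \tag{21}$$

In particular, $g_{\{\mu\}}=\mathsf p\Delta\mathsf T^{\mu-1}w\le C\mu^{-3/4}/\ell$.

**The variance of $G$.** Let $T=\lceil\ell^{1/2}\rceil$ and $T'=\lceil\ell^{1/4}\rceil$. Split $\mathbb EG^2=\sum_Sg_S^2$ into three parts.

1. Sets with $\max S\le T$ contribute
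$$\sum_{\mu\le T}\mathbb E\big(\mathsf p\Delta\mathsf T^{e^{\mu-1}}\cdots\mathsf T^{e^1}w\big)^2\le T(2/\ell)^2 .$$

2. Sets meeting $(T,T+T']$ contribute at most $CT'T^{-3/4}/\ell$. Indeed, the discrete derivative of $G$ in each coordinate lies in $[0,1]$, so $\sum_{S\ni\mu}g_S^2\le g_{\{\mu\}}$.

3. For every other set, the smallest element above $T$ is $\mu=T+1+n$ with $n\ge T'$. The Fourier terms with a given $\mu$ sum to $e^\mu\,\mathsf p'\Delta\mathsf T^n\psi$. Here $|\psi|\le1$, and $\mathsf p'$ is a random probability vector with mean $\mathsf p$. By Jensen's inequality and (21), this sum has second moment at most $Cn^{-3/2}/\ell$. Summing over $n$ gives $C(T')^{-1/2}/\ell$.

The total is $O(\ell^{-9/8})$. ∎

## References

[1] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, PNAS 79, 2554 (1982).

[2] H. Sompolinsky, Neural networks with nonlinear synapses and a static noise, Phys. Rev. A 34, 2571 (1986).

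[3] Y. Feng and N. Brunel, Storage capacity of networks with discrete synapses and sparsely encoded memories, arXiv:2112.06711 (2021).

[4] D. J. Amit and S. Fusi, Learning in neural networks with material synapses, Neural Comput. 6, 957 (1994).

[5] S. Fusi, P. J. Drew and L. F. Abbott, Cascade models of synaptically stored memories, Neuron 45, 599 (2005).

[6] S. Lahiri and S. Ganguli, A memory frontier for complex synapses, NeurIPS 26 (2013).

[7] M. K. Benna and S. Fusi, Computational principles of synaptic memory consolidation, Nat. Neurosci. 19, 1697 (2016). The recurrent simulation is in Section S7 of arXiv:1507.07580.

[8] M. Mézard, J.-P. Nadal and G. Toulouse, Solvable models of working memories, J. Physique 47, 1457 (1986).

[9] I. Karandashev, B. Kryzhanovsky and L. Litinskii, Weighted patterns as a tool for improving the Hopfield model, Phys. Rev. E 85, 041925 (2012).

[10] A. Lepre, Thermodynamics of forgetting in a bounded Hopfield network, arXiv:2611.08258 (2026).

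[11] U. Pereira-Obilinovic, J. Aljadeff and N. Brunel, Forgetting leads to chaos in attractor networks, Phys. Rev. X 13, 011009 (2023).

[12] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, The capacity of the Hopfield associative memory, IEEE Trans. Inf. Theory 33, 461 (1987).

[13] C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1, 223 (1988).

[14] J. Komlós and R. Paturi, Convergence results in an associative memory model, Neural Networks 1, 239 (1988).

[15] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306 (2026).

[16] F. Camilli, P. Contucci and E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618 (2026).

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

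[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[19] J. Bretagnolle and P. Massart, Hungarian constructions from the nonasymptotic viewpoint, Ann. Probab. 17, 239 (1989).

[20] R. I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, Electron. Commun. Probab. 15, 203 (2010).
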